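# Learning a Bounded-Degree Inverse Covariance Structure in an Unknown Basis from Few Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $K$ Gaussian populations in $\mathbb R^p$ whose inverse covariances become sparse after one unknown change of basis, on one unknown graph of maximum degree at most $d$. We assume that the nonzero entries vary across the groups in a locally linearly independent way. This holds generically once $K\ge(d+1)(2d+1)$, whatever the dimension. Let $\gamma$ measure this independence and the conditioning of the sparse matrices. We give an algorithm, with running time polynomial in $p$ and $K^d$, that recovers the graph exactly and estimates every basis vector, up to an unavoidable ambiguity, from $(K/\gamma)^{O(d)}p$ samples per group. For fixed $d$ and $\tau\in(0,1]$, and well-conditioned, randomly perturbed weights, $O(d^2/\tau)$ groups of $O(p^{1+\tau})$ samples suffice. For a fixed model, a final projection attains the Cramér–Rao bound asymptotically.

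## I. Introduction

Linear structure is the main tool for estimating large inverse covariance matrices, but it is often unknown. Soloveychik and Wiesel [1] proposed to learn it from heterogeneous groups of measurements. They assume that the $K$ inverse covariances lie in an unknown $r$-dimensional subspace, and look for it by low-rank regularization.

A low-rank constraint carries information only when $K>r$. All the examples in [1] have $r\ge p/2$, and the setting there has $K\ge p(p+1)/2$. Data, however, often come in only a few classes. Can the structure be learned when the observed matrices span only a small part of it? For an arbitrary subspace it cannot. We therefore consider the banded and sparse examples of [1], with bounded degree, in arbitrary unknown coordinates. Equivalently, a latent graphical model is observed through an unknown invertible mixing.

When the basis is known, this is joint graphical model estimation [2]. When the graph is empty, it is joint diagonalization [3], [4], for which sample sizes linear in the dimension were recently obtained [5]. Joint block diagonalization [6] separates the connected components, but says nothing about a connected graph. Ba et al. [7] sparsify within components, for an orthogonal basis, by nonconvex optimization started from a grid search. Zhang et al. [8] prove identifiability of a latent graph with edge set $E$ from $2p+|E|+1$ distributions, even under nonlinear mixing. Efficient algorithms are known when the groups arise from interventions, with order $p$ single-node interventions [9] or order $\log p$ multi-node interventions that make the covariances singular [10]. We know of no earlier efficient algorithm with a guarantee for general bounded-degree graphs and a number of groups independent of $p$.

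We give such an algorithm, called Joint Sparsification by Congruence (JSC). It requires a diversity condition on the groups, stated in Section II, and no interventions. The exponent of $p$ in its running time does not depend on $d$. Its tolerance to spectral-norm noise depends only on $K$, $d$ and $\gamma$, which is what makes nearly linear sample sizes possible.

JSC starts from a Koszul flattening [11], as used in tensor decomposition [12] and in the support-minors method for MinRank [13]. It then splits a subspace by means of its algebra of endomorphisms, as in [6], [14], and rounds by random contractions, as in [15], [16]. The main new ingredient is Lemma 4. It shows, by an induction on trees, that the approximate kernel of the flattening localizes on the neighborhoods of the hidden graph.

Section II states the problem, Section III gives lower bounds, and Section IV presents the algorithm and its guarantees. The longer proofs are in the Appendix.

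We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. $P_{\mathcal F}$ is the orthogonal projector onto a subspace $\mathcal F$, and the distance between subspaces is $\|P_{\mathcal F}-P_{\mathcal F'}\|$. The standard basis of $\mathbb R^K$ is $e_1,\dots,e_K$, and $\wedge^m$ is the $m$-th exterior power of $\mathbb R^K$ with its usual inner product. The contraction $\iota_y$ is the adjoint of $\omega\mapsto y\wedge\omega$.

## II. Problem Formulation and Examples

We observe independent vectors
$$x_k^i\sim\mathcal N(0,T_k^{-1}),\qquad i=1,\dots,n,\quad k=1,\dots,K,$$
with sample covariances $S_k=\frac1n\sum_i x_k^i(x_k^i)^T$. Let $G$ be a graph on $\{1,\dots,p\}$ with maximum degree at most $d$, where $d\ge1$ is known. Let $N_j$ consist of $j$ and its neighbors. We call $ij$ a *pair* if $i\in N_j$, so the pairs are the edges and the loops. Let $\mathcal S_G$ be the space of symmetric matrices supported on the pairs, and $r$ its dimension. We assume that for some invertible $A=[a_1,\dots,a_p]$,
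$$A^TT_kA=\Omega_k\in\mathcal S_G,\qquad k=1,\dots,K. \tag{1}$$
Both $A$ and $G$ are unknown. The mutual linear structure is $\mathcal L=A^{-T}\mathcal S_GA^{-1}$.

The basis has a known ambiguity [17], [8]. Put
$$D_j=\{l:N_l\subseteq N_j\},$$
and call an invertible matrix $M$ *admissible* if $M_{lj}=0$ whenever $l\notin D_j$. If $a\in D_i$ and $b\in D_j$ form a pair, then $a\in N_b\subseteq N_j$, so $j\in N_a\subseteq N_i$. Hence $M^T\mathcal S_GM=\mathcal S_G$, and $AM$ describes the same structure as $A$. If no $N_j$ contains another, the admissible matrices are diagonal.

The *profile* of a pair is
$$z_{ij}=\big(\Omega_1(i,j),\dots,\Omega_K(i,j)\big)^T\in\mathbb R^K .$$
A pair *touches* a vertex set if it has an endpoint in it.

**Definition.** The groups are *$\gamma$-diverse* if, for every set $J$ of at most $2d+1$ vertices,
$$\Big\|\sum_e c_ez_e\Big\|\ge\gamma\|c\|$$
for all vectors $c$ indexed by the pairs $e$ that touch $J$.

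At most $K_0=(d+1)(2d+1)$ pairs touch such a set. So for $K\ge K_0$, almost every tuple in $\mathcal S_G^K$ is $\gamma$-diverse for some $\gamma>0$. The model includes the following cases.

- **Banded.** A $b$-banded inverse covariance observed through unknown sensor coupling has $d=2b$.
- **Sparse.** Lattices, bounded-degree trees and expanders are all allowed. Nothing is assumed about cycles or connectivity.
- **Structural equations.** Let $\Omega_k=\sum_j\theta_{kj}b_{kj}b_{kj}^T$, where $\theta_{kj}>0$, and $b_{kj}$ has entry $1$ at $j$, free entries at the parents of $j$ in a directed acyclic graph, and zeros elsewhere. Such matrices span $\mathcal S_G$ for the moral graph $G$. Their entries on the pairs are therefore linearly independent polynomials in the parameters. If $G$ has degree at most $d$, then $K\ge K_0$ generic groups are diverse.

Independent perturbations of arbitrary weights give an explicit value of $\gamma$.

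**Lemma 1.** *Let $K=K_0+t$ with $t\ge1$. Suppose the $rK$ entries of the profiles are independent, with densities bounded by $1/\sigma$. With probability at least $1-\beta$, the groups are $\gamma$-diverse for*
$$\gamma=\frac{\sigma}{2K}\Big(\frac{\beta}{K_0\,p^{2d+1}}\Big)^{1/t}.$$

*Proof.* If the condition fails for $J$, some profile touching $J$ lies within $\gamma\sqrt K$ of the span of the others. Condition on the others, and let $h<K_0$ be the dimension of their span. By choosing a minor of maximal volume, we can write this span as the graph of a linear map on $h$ coordinates, with coefficients in $[-1,1]$. Given these $h$ coordinates of the profile, each of the remaining $K-h\ge t$ coordinates must fall in an interval of length $2\gamma K$. This has probability at most $(2\gamma K/\sigma)^t$. Sum over at most $p^{2d+1}$ maximal sets $J$ and $K_0$ profiles. ∎

Some dependence of $K$ or $\gamma$ on $p$ is unavoidable for bounded weights, because the $p$ loop profiles must be $\gamma$-separated in $\mathbb R^K$.

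## III. Lower Performance Bounds

We record three simple benchmarks.

First, the number of groups must grow with the degree. Let $d$ be even, let $p=d+2$, and let $G$ be the complement of a perfect matching. Model (1) maps $p^2+Kr$ parameters into a space of dimension $K(r+p/2)$. If $K<2d+2$, its generic fibers have dimension greater than $p$, while the admissible matrices account for only $p$ dimensions. Thus $A$ is not identifiable.

Second, the total sample size must be of order $p$ at least. Suppose no $N_j$ contains another, and let $A$ be a uniformly random orthogonal matrix. If $nK\le p/2$, some column of $A$ has a component of length at least $1/\sqrt2$ orthogonal to all the samples. Given the data, this component has a uniformly random direction in a space of dimension at least $p/2$.

Third, consider the Cramér–Rao bound for the invariant loss
$$\ell(\widetilde T)=\sum_{k=1}^K\big\|T_k^{-1/2}(\widetilde T_k-T_k)T_k^{-1/2}\big\|_F^2 .$$

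**Lemma 2.** *For diverse groups, the Jacobian of $(A,\Omega_1,\dots,\Omega_K)\mapsto(T_1,\dots,T_K)$ has range*
$$\mathcal V=\{(X^TT_k+T_kX+\Delta_k)_{k\le K}:\ X\in\mathbb R^{p\times p},\ \Delta_k\in\mathcal L\} \tag{2}$$
*and rank $r_*=Kr+p^2-\sum_j|D_j|$.*

*Proof.* The range follows by differentiation. The kernel is isomorphic to the space of $X$ with $X^T\Omega_k+\Omega_kX\in\mathcal S_G$ for all $k$. For $i\notin N_j$ this requires
$$\sum_{l\in N_j}X_{li}z_{lj}+\sum_{l\in N_i}X_{lj}z_{il}=0 .$$
These profiles belong to distinct pairs touching $\{i,j\}$, so all the coefficients vanish. The resulting conditions say exactly that $X_{lj}=0$ for $l\notin D_j$. ∎

The Fisher metric is $n/2$ times the quadratic form that defines $\ell$. Hence every unbiased estimator satisfies
$$\mathbb E\,\ell(\widetilde T)\ge 2r_*/n. \tag{3}$$
For separate estimation, $r_*$ is replaced by $Kp(p+1)/2$. When $p\gg Kd$, the structure thus offers a gain of about $K/2$, even if the $T_k$ are linearly independent.

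## IV. JSC Algorithm

The input consists of symmetric matrices $\widehat T_k$, a number $\delta>0$ with $\|\widehat T_k-T_k\|\le\delta$ for all $k$, the degree bound $d$, and a failure probability $\beta\in(0,1/2)$. The value of $\gamma$ is not needed.

### A. The Basic Algorithm

Call $|N_j|$ the *level* of $j$. Two vertices are *twins* if they have the same set $N_j$, and a *class* is a maximal set of twins. Define
$$\mathcal U_m=\operatorname{span}\{a_j:|N_j|\le m\},\qquad \mathcal E_j=\operatorname{span}\{a_l:l\in D_j\}.$$
These spaces do not change when $A$ is replaced by $AM$ with $M$ admissible.

The matrix $[T_1a_j,\dots,T_Ka_j]$ has rank at most $|N_j|$. We linearize this property through the Koszul map
$$\Phi:\wedge^m\otimes\mathbb R^p\to\wedge^{m+1}\otimes\mathbb R^p,\qquad \Phi(\omega\otimes x)=\sum_k(e_k\wedge\omega)\otimes T_kx .$$
We will see that its kernel involves exactly the vertices of level at most $m$. Modulo the lower levels, the kernel is a direct sum over the classes of level $m$. The algorithm finds the summands and recovers $\mathcal E_j$ from each of them.

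Let $\widehat\Phi$ be the same map built from the $\widehat T_k$. For a positive semidefinite quadratic form, let $\operatorname{null}(\cdot)$ be the span of its eigenvectors with eigenvalues at most $\delta$. Put $\widehat{\mathcal U}_0=\{0\}$, and perform Steps 1–6 for $m=1,\dots,d+1$.

1. Let $R=(I+\delta^{-2}\widehat\Phi^T\widehat\Phi)^{-1}$, and set
$$\widehat{\mathcal U}_m=\operatorname{null}\big(f\mapsto\|(I\otimes f^T)R^{1/2}\|_F^2\big)^\perp .$$
2. Let $\widehat F\in\mathbb R^{p\times q}$ hold the orthonormal eigenvectors of $P_{\widehat{\mathcal U}_m}-P_{\widehat{\mathcal U}_{m-1}}$ with eigenvalues above $1/2$. If $q=0$, pass to the next level. Otherwise set
$$B=\big((I\otimes\widehat F^T)R(I\otimes\widehat F)+\delta^2I\big)^{1/2}.$$
3. In $\mathbb R^{q\times q}$ with the Frobenius norm, set
$$\widehat{\mathcal A}=\operatorname{null}\big(X\mapsto\delta^2\|B^{-1}(I\otimes X)B\|_F^2\big).$$
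4. Split $\widehat{\mathcal A}$ as in Section IV-B. This yields a list of unit vectors $f\in\mathbb R^q$.
5. For each $f$, define a symmetric $K\times K$ matrix $W$ by $y^TWy=\|(\iota_y\otimes f^T)B\|_F^2$, and set
$$\widehat{\mathcal E}=\operatorname{null}\big(x\mapsto\delta^2\|[\widehat T_1x,\dots,\widehat T_Kx]W^{-1/2}\|_F^2\big).$$
6. For each $\widehat{\mathcal E}$, append to $\widehat A$ an orthonormal basis of $\operatorname{null}\big(x\mapsto\|\widehat F^TP_{\widehat{\mathcal E}}x\|^2\big)^\perp$.

Finally, join $i\ne j$ in $\widehat G$ when $\sum_k(\hat a_i^T\widehat T_k\hat a_j)^2>\delta$. If any operation is undefined, the algorithm reports failure.

### B. Splitting the Algebra

The space $\widehat{\mathcal A}$ approximates a commutative algebra with one minimal idempotent per class. Diagonalizing a random element would lose powers of $p$, because its eigenvalue gaps can be small. The following procedure avoids this loss.

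Choose a basis $X_1,\dots,X_s$ of $\widehat{\mathcal A}$ that is orthonormal for the bilinear form $\operatorname{Tr}(XY)$, and write $X(t)=\sum_at_aX_a$. Solve, to within an additive $1$, the semidefinite program
$$\min_{Z_1,\dots,Z_s}\Big\|\sum_a(Z_aZ_a^T+Z_a^TZ_a)\Big\|\quad\text{subject to}\quad\|Z(t)-X(t)\|_F\le\sqrt\delta\,\|t\|\ \text{ for all }t. \tag{4}$$
Let $\Theta$ be the symmetrization of the tensor $\operatorname{Tr}(Z_aZ_bZ_c)$, viewed also as an $s\times s^2$ matrix. Apply $(\Theta\Theta^T)^{-1/6}$ to each of its three modes, and call the result $\Theta'$.

Now repeat the following $\lceil(8p)^6\log(p/\beta)\rceil$ times. Draw $g\sim\mathcal N(0,I_s)$, and let $u$ be a top unit eigenvector of $\Theta'(g,\cdot,\cdot)$, signed so that $\Theta'(u,u,u)\ge0$. Keep $u$ if $\Theta'(u,u,u)\ge1-\delta^{1/4}$ and no previously kept vector is within distance $1$. For each kept $u$, output a top right singular vector $f$ of $X(u)^8$.

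### C. Upper Performance Bound

Throughout, $K\ge d+2$ and $0<\gamma\le1/2$. We put
$$\Lambda=(K/\gamma)^d,$$
and $c_1,c_2,\dots$ denote absolute constants. The main theorem needs neither a sampling model nor positive definiteness.

**Theorem 1.** *Let symmetric matrices $T_k$ satisfy (1) for a graph of maximum degree at most $d$. Assume that $\|\Omega_k\|\le1$, that the singular values of $A$ lie in $[\gamma,1/\gamma]$, and that the groups are $\gamma$-diverse. Suppose*
$$\max_k\|\widehat T_k-T_k\|\le\delta\le\Lambda^{-c_1}.$$
*With probability at least $1-\beta$, JSC returns $p$ columns and, after a relabeling:*

1. *$\widehat G=G$;*
2. *there is an admissible $M$ with $\|M\|,\|M^{-1}\|\le\Lambda^{c_2}$ such that every column of $(AM)^{-1}\widehat A-I$ has norm at most $\Lambda^{c_2}\delta$.*

*The algorithm uses $\big(pK^d\log\frac1{\beta\delta}\big)^{O(1)}$ arithmetic operations and symmetric eigendecompositions, on matrices of size $(pK^d)^{O(1)}$.*

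*Proof.* See the Appendix. ∎

### D. Threshold Choice

For Gaussian data, $\delta$ can be computed from the samples, and whitening removes all dependence on the conditioning of $A$. Run JSC with
$$\widehat T_k=S_1^{1/2}S_k^{-1}S_1^{1/2},\qquad \delta=6\theta\max_k\|\widehat T_k\|,\qquad \theta=\frac{\sqrt p+\sqrt{2\log(2K/\beta)}}{\sqrt n},$$
and multiply the returned columns by $S_1^{1/2}$.

**Corollary 1.** *Let $A$ be any invertible matrix. Assume that $0\prec\Omega_k\preceq I$, that $\Omega_1\succeq\gamma I$, and that the groups are $\gamma$-diverse. If $n\ge\Lambda^{c_3}(p+\log\frac1\beta)$, then with probability at least $1-2\beta$ the conclusions of Theorem 1 hold, with column error at most*
$$\Lambda^{c_4}\sqrt{\frac{p+\log(1/\beta)}{n}} .$$

*Proof.* With probability at least $1-2e^{-t^2/2}$, all singular values of an $n\times p$ standard Gaussian matrix lie within $\sqrt p+t$ of $\sqrt n$ [18, Theorem II.13]. Since $\theta\le1/8$, with probability at least $1-\beta$,
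$$(1-3\theta)T_k\preceq S_k^{-1}\preceq(1+3\theta)T_k\quad\text{for all }k.$$
The matrices $T_k'=S_1^{1/2}T_kS_1^{1/2}$ satisfy (1) with $A'=S_1^{-1/2}A$. We have $\frac\gamma2I\preceq A'^TA'\preceq2I$, so the singular values of $A'$ lie in $[\gamma,1/\gamma]$ and $\|T_k'\|\le2/\gamma$. Moreover,
$$\|\widehat T_k-T_k'\|\le3\theta\|T_k'\|\le\delta\le24\theta/\gamma .$$
Apply Theorem 1. ∎

**Corollary 2.** *Fix $d,\sigma,\beta$ and $\lambda,\varepsilon,\tau\in(0,1]$. Let the weights be random as in Lemma 1, with $\lambda I\preceq\Omega_k\preceq I$ almost surely. For every invertible $A$ and every graph of degree at most $d$, JSC recovers $G$ and has column error at most $\varepsilon$, with probability at least $1-3\beta$, in either of these regimes:*

- *a suitable $K=O(d^2/\tau)$, independent of $p$, and $n=O(p^{1+\tau})$;*
- *a suitable $K=O(\log p)$ and $n=O\big(p(\log p)^{c_5d}\big)$.*

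*Proof.* Lemma 1 gives $\Lambda=O(K^{2d}p^{d(2d+1)/t})$. Take $t$ to be a large constant multiple of $d^2/\tau$, or $t=\lceil\log p\rceil$, and apply Corollary 1. ∎

By Section III, the total sample size in the second regime is optimal up to a power of $\log p$.

### E. Refitting

Set to zero the entries of $\widehat A^TS_k^{-1}\widehat A$ outside the pairs of $\widehat G$, and call the result $\widehat\Omega_k$. Let $\widehat{\mathcal V}$ be the space (2) evaluated at $(\widehat A,\widehat G,\widehat\Omega_1,\dots,\widehat\Omega_K)$. The final estimate solves a least squares problem:
$$\widetilde T=\operatorname*{argmin}_{(T_1',\dots,T_K')\in\widehat{\mathcal V}}\ \sum_k\|S_k^{1/2}T_k'S_k^{1/2}-I\|_F^2 .$$

**Theorem 2.** *Fix a model satisfying the assumptions of Corollary 1, and take $\beta=1/n$. As $n\to\infty$, $\frac n2\ell(\widetilde T)$ converges in distribution to $\chi^2_{r_*}$. The limiting law thus attains the bound (3).*

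*Proof.* We work on the event of Corollary 1. Replacing $(\widehat A,\widehat\Omega_k)$ by $(\widehat AM^{-1},M^{-T}\widehat\Omega_kM^{-1})$ leaves $\widehat{\mathcal V}$ unchanged. The new parameters are within $O(\sqrt{\log n/n})$ of the true ones.

Diversity is an open condition, so by Lemma 2 the Jacobian has constant rank nearby, and $\widehat{\mathcal V}\to\mathcal V$. The fitted tuple belongs to $\widehat{\mathcal V}$. Taylor's formula therefore shows that $T=(T_k)$ is within $O(\log n/n)$ of $\widehat{\mathcal V}$.

The estimate $\widetilde T$ is the projection of $S^{-1}=(S_k^{-1})$ onto $\widehat{\mathcal V}$, in a metric that converges to the metric of $\ell$. Let $P$ be the projector onto $\mathcal V$ in the latter metric. Then
$$\sqrt n(\widetilde T-T)=P\sqrt n(S^{-1}-T)+o_P(1).$$
In that metric, $\sqrt{n/2}\,(S^{-1}-T)$ is asymptotically standard normal. ∎

## V. Conclusion

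A bounded-degree graphical structure in an unknown basis can be learned efficiently from far fewer groups than its dimension, provided the groups are diverse. Several gaps remain. Our generic guarantee uses order $d^2$ groups, while the parameter count requires only order $d$. The cost is exponential in $d$, and we have neither optimized the polynomial exponents nor tested the method numerically. The finite-sample guarantee is columnwise and requires more than $p$ samples in each group.

## Appendix

We write $a\lesssim b$, or $a=O(b)$, if $|a|\le\Lambda^cb$ for an absolute constant $c$, and $a\asymp b$ if both $a\lesssim b$ and $b\lesssim a$. **These factors never involve $p$.** They absorb $\dim\wedge^m\le K^{d+1}$ and all fixed powers of $d$. Each $\widehat{\mathcal U}_m$ is computed directly from the input, so the exponents do not accumulate over levels. The constant $c_1$ is chosen large compared with the finitely many exponents that occur.

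**Lemma 3.** *Let $h$ be a positive semidefinite quadratic form and $\mathcal F$ a subspace. Suppose $h(x)\lesssim\delta^2\|x\|^2$ on $\mathcal F$, and $\operatorname{dist}(x,\mathcal F)^2\lesssim h(x)+\delta^2\|x\|^2$ for all $x$. Then $\operatorname{null}(h)$ has the dimension of $\mathcal F$ and is within $O(\delta)$ of it. Each of its orthonormal bases is within $O(\delta)$, in spectral norm, of an orthonormal basis of $\mathcal F$.*

*Proof.* On $\mathcal F^\perp$ we have $h(x)\gtrsim\|x\|^2$. By the min–max principle, $\dim\mathcal F$ eigenvalues are $O(\delta^2)$ and the others are $\gtrsim1$. The threshold $\delta$ separates them. Apply the second hypothesis to $x\in\operatorname{null}(h)$ to bound the distance. For the last claim, project the basis onto $\mathcal F$ and take its polar factor. ∎

### Proof of Theorem 1

Fix a level $m$. Write an element of $\wedge^m\otimes\mathbb R^p$ as $\eta=\sum_l\omega_l\otimes a_l$. The $i$-th component of $(I\otimes A^T)\Phi\eta$ is
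$$\rho_i=\sum_{l\in N_i}z_{il}\wedge\omega_l .$$
Thus $\|\eta\|^2\asymp\sum_l\|\omega_l\|^2$ and $\|\Phi\eta\|^2\asymp\sum_i\|\rho_i\|^2$. Let $\epsilon_j^2$ be the sum of $\|\rho_i\|^2$ over the vertices $i$ within distance two of $j$. Then
$$\sum_j\epsilon_j^2\lesssim\|\Phi\eta\|^2,\qquad \|\widehat\Phi-\Phi\|\le K\delta. \tag{5}$$

For $x=A\xi$, the $i$-th row of $A^T[T_1x,\dots,T_Kx]$ is
$$y_i(x)=\sum_{l\in N_i}\xi_lz_{il}.$$
Let $j$ have level $m$ and let $x\in\mathcal E_j$. Then $y_i(x)=0$ for $i\notin N_j$. Therefore
$$w(x):=\bigwedge_{i\in N_j}y_i(x)\quad\text{satisfies}\quad\Phi(w(x)\otimes x)=0. \tag{6}$$
Diversity gives $\|w(a_j)\|\ge\gamma^m$. Let $\mathcal Y_j$ be the span of the profiles of the pairs with both endpoints in $N_j$.

**Lemma 4 (localization).** *The following hold for every $\eta$.*

*(a) If $j$ has level greater than $m$, then $\|\omega_j\|\lesssim\epsilon_j$.*

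*(b) If $j$ has level $m$, then $\omega_j$ is within $O(\epsilon_j)$ of $\wedge^m\mathcal Y_j$.*

*(c) If $j$ has level $m$, there is $\eta'=\sum_{l\in D_j}\omega_l'\otimes a_l$ with $\|\omega_l'\|\lesssim\|\omega_l\|$ for all $l\in D_j$, and $\|\omega_l'-\omega_l\|\lesssim\epsilon_j$ for $l$ in the class of $j$. Its residuals $\rho_i'$ vanish for $i\notin N_j$ and are $O(\epsilon_j)$ for $i\in N_j$.*

*(d) Let $j\ne l$ have level $m$, let $\alpha_j,\alpha_l\in\mathbb R$, and put*
$$\Delta(w)=\|\rho_l\|+\|\omega_l-\alpha_lw\|+\mathbf 1_{l\in N_j}\|\omega_j-\alpha_jw\|.$$
*Then $|\alpha_l|\lesssim\Delta(w(a_j))$. If $j$ and $l$ are twins, then also $|\alpha_l-\alpha_j|\lesssim\Delta(w(a_j+a_l))$.*

The lemma is proved at the end. We now follow the steps of the algorithm.

**Step 1.** The image of the unit ball under $R^{1/2}$ is
$$\{\eta:\|\eta\|^2+\delta^{-2}\|\widehat\Phi\eta\|^2\le1\}.$$
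By (5) and Lemma 4(a), its elements are within $O(\delta)$ of $\wedge^m\otimes\mathcal U_m$. The matrix $(I\otimes f^T)R^{1/2}$ has only $\dim\wedge^m$ rows, so its Frobenius and spectral norms are comparable. Hence the form in Step 1 is $O(\delta^2\|f\|^2)$ on $\mathcal U_m^\perp$.

For each $j$ of level at most $m$, choose a unit $\omega^{(j)}\in\wedge^m$ with $z_{ij}\wedge\omega^{(j)}=0$ for all $i\in N_j$. Let $H$ have the columns $\omega^{(j)}\otimes a_j$. Then $\|H\|\le1/\gamma$ and $\Phi H=0$, so $\|R^{-1/2}H\|\lesssim1$. Consequently
$$\gamma^2\|P_{\mathcal U_m}f\|^2\le\|(I\otimes f^T)H\|_F^2\lesssim\|(I\otimes f^T)R^{1/2}\|_F^2 .$$
By Lemma 3, $\widehat{\mathcal U}_m$ is within $O(\delta)$ of $\mathcal U_m$.

**Step 2.** It follows that $q$ is the number of vertices of level $m$, and that $\|\widehat F-F\|\lesssim\delta$ for an orthonormal basis $F$ of $\mathcal U_m\cap\mathcal U_{m-1}^\perp$. For $j$ of level $m$, put $v_j=F^Ta_j$. For $x\in\mathcal U_m$ we have $\|F^Tx\|=\operatorname{dist}(x,\mathcal U_{m-1})$. So the $q\times q$ matrix $V=[v_j]$ has singular values in $[\gamma,1/\gamma]$.

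Define $\|\zeta\|_B=\|B^{-1}\zeta\|$, and note that $\|\zeta\|\lesssim\|\zeta\|_B$. The Woodbury identity gives
$$\|\zeta\|_B^2=\min_\eta\Big\{\|\eta\|^2+\delta^{-2}\|\widehat\Phi\eta\|^2+\delta^{-2}\|\zeta-(I\otimes\widehat F^T)\eta\|^2\Big\}.$$
The first term absorbs the cost of replacing $\widehat\Phi,\widehat F$ by $\Phi,F$. By Lemma 4(a), the second absorbs the components of $\eta$ above level $m$. Thus, for $\zeta=\sum_j\zeta_j\otimes v_j$,
$$\|\zeta\|_B^2\asymp\min_\eta\Big\{\|\eta\|^2+\delta^{-2}\|\Phi\eta\|^2+\delta^{-2}\sum_{|N_j|=m}\|\zeta_j-\omega_j\|^2\Big\}. \tag{7}$$
In particular,
$$\Phi\eta=0\quad\Longrightarrow\quad\|(I\otimes F^T)\eta\|_B\lesssim\|\eta\|. \tag{8}$$

**Step 3.** For a class $C$ of level $m$, let $\Pi_C$ be the matrix that fixes $v_j$ for $j\in C$ and annihilates the other $v_j$. Put
$$\mathcal A=\operatorname{span}\{\Pi_C\},\qquad Q(X)=\|B^{-1}(I\otimes X)B\|_F .$$
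We claim that
$$Q(X)\lesssim\|X\|_F\ \text{ on }\mathcal A,\qquad \operatorname{dist}(X,\mathcal A)\lesssim\delta\,Q(X)\ \text{ for all }X. \tag{9}$$

For the first bound, start with $X=\sum_Ct_C\Pi_C$ where $t_C=\pm1$. Given $\zeta$, take the minimizer $\eta$ in (7). Apply Lemma 4(c) to one vertex of each class, obtaining $\eta_C'$. Each vertex lies in at most $d+1$ of the sets $N_j$. Substituting $\sum_Ct_C\eta_C'$ into (7) and using (5) gives $\|(I\otimes X)\zeta\|_B\lesssim\|\zeta\|_B$.

The matrices $\Gamma=B^{-1}(I\otimes X)B$, over all sign choices, thus form a finite group of involutions with norms $O(1)$. Let $\Xi$ be the average of $\Gamma^T\Gamma$. Its eigenvalues are $\asymp1$, and conjugation by $\Xi^{1/2}$ makes the group orthogonal. This conjugation turns the idempotents $B^{-1}(I\otimes\Pi_C)B$ into mutually orthogonal projectors of rank $|C|\dim\wedge^m$. For arbitrary real $t_C$ we conclude that
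$$Q(X)^2\lesssim\sum_C|C|t_C^2=\operatorname{Tr}(X^2)\le\|X\|_F^2 .$$

For the second bound, use the test vectors $w(a_j)\otimes v_j$ for $j$ of level $m$, and $w(a_j+a_l)\otimes(v_j+v_l)$ for twins $j\ne l$ of level $m$. Let $H'$ have these columns. Each vertex occurs in $O(1)$ of them, so (6) and (8) give $\|B^{-1}H'\|\lesssim1$. Hence
$$\sum_{\text{test vectors }\zeta}\|(I\otimes X)\zeta\|_B^2\lesssim Q(X)^2. \tag{10}$$
Write $Xv_j=\sum_lx_{lj}v_l$. For $\zeta=w(a_j)\otimes v_j$, take the minimizer in (7) for $(I\otimes X)\zeta$, and apply Lemma 4(d) with $\alpha_l=x_{lj}$. Summing over $l$ gives
$$\sum_{l\ne j}x_{lj}^2\lesssim\delta^2\|(I\otimes X)\zeta\|_B^2 .$$
For $\zeta=w(a_j+a_l)\otimes(v_j+v_l)$, the same argument gives
$$|x_{ll}+x_{lj}-x_{jj}-x_{jl}|\lesssim\delta\|(I\otimes X)\zeta\|_B .$$
By (10), $V^{-1}XV$ is within $O(\delta Q(X))$, in Frobenius norm, of a diagonal matrix that is constant on classes. This proves (9). By Lemma 3, $\widehat{\mathcal A}$ is within $O(\delta)$ of $\mathcal A$.

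**Step 4.** On $\mathcal A$ we have $\operatorname{Tr}(X^2)\asymp\|X\|_F^2$, and therefore also on $\widehat{\mathcal A}$. So the basis $X_a$ exists. Its projection onto $\mathcal A$ has Gram matrix $I+O(\delta)$, in spectral norm, for the trace form. Correcting by the inverse square root gives a trace-orthonormal basis $X_a^0$ of $\mathcal A$ with
$$\|X(t)-X^0(t)\|_F\lesssim\delta\|t\|. \tag{11}$$
The equations $X^0(u_C)=|C|^{-1/2}\Pi_C$ define an orthonormal basis $(u_C)$ of $\mathbb R^s$. The bounds on $V$ give
$$\sum_aX_a^0X_a^{0T}=\sum_C|C|^{-1}\Pi_C\Pi_C^T\preceq\gamma^{-4}I,$$
and likewise for the transposed products. Thus $X^0$ is feasible in (4) with value $O(1)$. The computed $Z$ therefore has value $O(1)$ and satisfies $\|Z(t)-X^0(t)\|_F\le2\sqrt\delta\|t\|$.

For two families of matrices $(Y_a)$, $(Y_b')$ and a matrix $Y''$,
$$\sum_{a,b}\operatorname{Tr}(Y_aY_b'Y'')^2\le\sup_{\|t\|=1}\|Y(t)\|_F^2\ \Big\|\sum_bY_b'^TY_b'\Big\|\ \|Y''\|_F^2 .$$
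The same bound holds for $\operatorname{Tr}(Y_b'Y_aY'')$, with $\sum_bY_b'Y_b'^T$ on the right. Now replace the three factors of $\operatorname{Tr}(Z_aZ_bZ(t))$ by $X^0$, one at a time. In each difference, use $Z-X^0$ in the role of $Y$ or $Y''$. This shows that, in the spectral norm of $s\times s^2$ matrices,
$$\Big\|\Theta-\sum_C|C|^{-1/2}u_C^{\otimes3}\Big\|\lesssim\sqrt\delta .$$
Symmetrization does not affect this bound, since the trace is cyclic. Because $1\le|C|\le m$, the rescaled tensor is
$$\Theta'=\sum_Cu_C^{\otimes3}+E,\qquad \kappa:=\|E\|\lesssim\sqrt\delta,$$
with $E$ symmetric.

Any unit vector $u$ with $\Theta'(u,u,u)\ge1-\delta^{1/4}$ satisfies
$$\max_C\langle u,u_C\rangle\ge\sum_C\langle u,u_C\rangle^3\ge1-2\delta^{1/4}.$$
So it lies within $2\delta^{1/8}$ of some $u_C$.

We next show that every class is found, by the argument of [15], [16]. For symmetric $s\times s$ matrices $E_a$ and independent standard normal $g_a$, [19, Theorem 4.1] states that
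$$\Pr\Big(\Big\|\sum_ag_aE_a\Big\|\ge t\Big)\le2s\exp\Big(-\frac{t^2}{2\|\sum_aE_a^2\|}\Big).$$
The slices of $E$ satisfy $\|\sum_aE_a^2\|=\kappa^2$. Fix $C$, write $g=g_Cu_C+g'$ with $g'\perp u_C$, and put $L=\sqrt{2\log(8p)}$. With probability at least $1/2$, all coordinates of $g'$ in the basis $(u_{C'})$ are at most $L$ in absolute value, and $\|E(g',\cdot,\cdot)\|\le\kappa L$. Independently, $g_C\ge2L$ with probability at least $2(8p)^{-6}$.

On these events the unperturbed contraction has top eigenvector $u_C$, with gap at least $g_C/2$. The perturbation has norm at most $2\kappa g_C$. So $\|u-u_C\|\lesssim\kappa$, and $u$ passes the cubic test. There are at most $p$ classes over all levels. With probability at least $1-\beta$, exactly one vector is kept for each class, and we assume this from now on.

For the vector $u$ kept for $C$, the matrix $X^0(u)$ has coefficient $\asymp1$ on $\Pi_C$, and coefficients at most $2\delta^{1/8}$ in absolute value on the other idempotents. By (11),
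$$X(u)^8=b\,\Pi_C+O(\delta)$$
in spectral norm, with $b\asymp1$. Hence $f$ is within $O(\delta)$ of the range of $\Pi_C^T$. Therefore
$$\sum_{l\notin C}(f^Tv_l)^2\lesssim\delta^2,\qquad |f^Tv_j|\gtrsim1\ \text{ for some }j\in C. \tag{12}$$

**Step 5.** Fix $f$ and $j$ as in (12). We have $W\succeq\delta^2I$ and
$$(y^TWy)^{1/2}\asymp\max_{\|\zeta\|_B\le1}\|(\iota_y\otimes f^T)\zeta\|. \tag{13}$$
If $\|\zeta\|_B\le1$, then by (7), (12) and Lemma 4(b), the vector $(I\otimes f^T)\zeta$ is within $O(\delta)$ of $\wedge^m\mathcal Y_j$. The contraction $\iota_y$ annihilates this space when $y\perp\mathcal Y_j$. Thus $y^TWy\lesssim\|P_{\mathcal Y_j}y\|^2+\delta^2\|y\|^2$. Inverting this inequality of quadratic forms gives
$$\operatorname{dist}(y,\mathcal Y_j)\lesssim\delta\|W^{-1/2}y\|. \tag{14}$$

In the other direction, take $x=a_j$, or $x=a_j+ta_l$ with $l\in D_j$. Choose $t\asymp1$ small enough that $\|w(x)\|\gtrsim1$ and $|f^TF^Tx|\gtrsim1$. By (6) and (8), the vector $\zeta=w(x)\otimes F^Tx$ has $\|\zeta\|_B\lesssim1$. Also, $\|\iota_yw(x)\|$ equals $\|w(x)\|$ times the length of the projection of $y$ onto the span of the $y_i(x)$. So (13) gives $|\langle y,y_i(x)\rangle|\lesssim(y^TWy)^{1/2}$ for all $y$. By duality and linearity in $x$,
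$$\|W^{-1/2}y_i(x)\|\lesssim\|x\|\qquad\text{for all }x\in\mathcal E_j. \tag{15}$$

Since $\|\delta W^{-1/2}\|\le1$, replacing $\widehat T_k$ by $T_k$ changes the square root of the form in Step 5 by $O(\delta\|x\|)$. After this replacement, the form is comparable to
$$\delta^2\sum_i\|W^{-1/2}y_i(x)\|^2 .$$
On $\mathcal E_j$ at most $m$ terms are nonzero, so by (15) this is $O(\delta^2\|x\|^2)$.

For general $x=A\xi$ and $i\notin N_j$, diversity on $N_j\cup\{i\}$ gives
$$\operatorname{dist}(y_i(x),\mathcal Y_j)^2\ge\gamma^2\sum_{l\in N_i}\xi_l^2 .$$
Every $l\notin D_j$ belongs to some such $N_i$. By (14), the form is therefore $\gtrsim\operatorname{dist}(x,\mathcal E_j)^2$. Lemma 3 shows that $\widehat{\mathcal E}$ is within $O(\delta)$ of $\mathcal E_j$.

**Step 6.** Let $\mathcal E_C^\circ$ be the orthogonal complement of $\mathcal E_j\cap\mathcal U_{m-1}$ in $\mathcal E_j$. Let $x=A\xi\in\mathcal E_C^\circ$, and let $\xi_C$ be the part of $\xi$ supported on $C$. Then $x$ is the orthogonal projection of $A\xi_C$ onto $\mathcal E_C^\circ$. Hence
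$$\|\xi_C\|\ge\gamma\|x\|,\qquad \|F^Tx\|\ge\gamma^2\|x\|. \tag{16}$$
The map $F^TP_{\mathcal E_j}$ vanishes on $(\mathcal E_C^\circ)^\perp$. By Lemma 3, Step 6 outputs $|C|$ vectors within $O(\delta)$ of an orthonormal basis of $\mathcal E_C^\circ$. Label them by the vertices of $C$.

Collect these exact bases, over all classes and levels, into a matrix $AM$. Then $M_{lj}=0$ for $l\notin D_j$. Each row and column of $M$ has at most $d+1$ nonzero entries, each at most $1/\gamma$ in absolute value. So $\|M\|\le(d+1)/\gamma$.

Let $M_0$ be the block diagonal part of $M$ with respect to the classes. By (16), $\|M_0^{-1}\|\le1/\gamma$. The matrix $M_0^{-1}(M-M_0)$ strictly lowers the level, so its $(d+1)$-st power is zero. Its norm is at most $(d+1)/\gamma^2$. The finite Neumann series gives $\|M^{-1}\|\lesssim1$. This proves the second conclusion.

**The graph.** The vector $(\hat a_i^T\widehat T_k\hat a_j)_k$ is within $O(\delta)$ of
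$$z_{ij}'=\big((M^T\Omega_kM)_{ij}\big)_k ,$$
which is zero if $ij$ is not a pair. Suppose $ij$ is an edge. On $\mathcal S_G$, write $(M^T\Omega M)_{ij}=\sum_ec_e\Omega_e$. Only pairs touching $N_i$ occur in this sum. Since $M^T\mathcal S_GM=\mathcal S_G$, the functional equals $1$ at some $\Omega\in\mathcal S_G$ with $\|\Omega\|_F\le\sqrt2\|M^{-1}\|^2$. Hence $\|c\|\gtrsim1$, and diversity gives $\|z_{ij}'\|\gtrsim1$. The threshold therefore yields $\widehat G=G$.

All the matrices have size $(pK^d)^{O(1)}$. Program (4) has at most $p^3$ variables and is strictly feasible at $Z=X$, with margin $\sqrt\delta$. It can therefore be solved to the required accuracy in time polynomial in $p$ and $\log(1/\delta)$. This gives the stated cost. ∎

### Proof of Lemma 4

Let $J$ be a set of at most $2d+1$ vertices. The *$J$-basis* of $\mathbb R^K$ consists of the profiles of the pairs touching $J$, together with an orthonormal basis of their orthogonal complement. We call the added vectors *blanks*. The basis matrix has singular values in $[\gamma,K]$. So the induced monomial bases of $\wedge^m$ and $\wedge^{m+1}$ have singular values $\asymp1$.

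Identify a monomial with its set $\mu$ of factors, and let $c_l(\mu)$ be the coefficient of $\omega_l$ at $\mu$. For $i\in J$ and a monomial $\nu$ of degree $m+1$, the coefficient of $\rho_i$ at $\nu$ is
$$\sum_{l:\ il\in\nu}\pm\,c_l(\nu\setminus\{il\})=O(\|\rho_i\|). \tag{17}$$
We regard $\mu$ as a graph with loops on all $p$ vertices, ignoring the blanks. A *tree* has no cycles or loops and may be a single vertex.

**Claim.** *Suppose a component $\mathcal T$ of $\mu$ is a tree contained in $J$. Then $c_h(\mu)=O(\max_{i'\in J}\|\rho_{i'}\|)$ for every $h\in N_i$ with $i\in\mathcal T$.*

Let $b$ bound the right side of (17) over all rows in $J$. We show that $|c_h(\mu)|\le|\mathcal T|\,b$, where $|\mathcal T|$ is the number of vertices.

First let $h\in\mathcal T$, and use induction on $|\mathcal T|$. Apply (17) in row $h$ with $\nu=\mu\cup\{hh\}$. One term is $\pm c_h(\mu)$. The others are $\pm c_l(\nu\setminus\{hl\})$, for the neighbors $l$ of $h$ in $\mathcal T$. In $\nu\setminus\{hl\}$, the component of $l$ is the branch of $\mathcal T$ cut off by deleting $hl$, which is a smaller tree in $J$. These branches have $|\mathcal T|-1$ vertices in total, so the bound follows. When $|\mathcal T|=1$ there are no other terms.

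Next let $h\in N_i\setminus\mathcal T$ with $i\in\mathcal T$. Then $ih\notin\mu$. Apply (17) in row $i$ with $\nu=\mu\cup\{ih\}$. One term is $\pm c_h(\mu)$. Each other term belongs to a branch of $\mathcal T$ cut off from $i$, and is bounded by the first case. This proves the claim.

We also use a counting fact. Consider a component of $\mu$ that meets $N_j$ and is not a tree contained in $N_j$. It contains a cycle, a loop, or a vertex outside $N_j$. Hence
$$\text{it has at least as many pairs as it has vertices in }N_j. \tag{18}$$

*(a)* Use $J=N_j$. Every $\mu$ has at most $m<|N_j|$ pairs. By (18), some component is a tree inside $N_j$. Each of its vertices $i$ has $j\in N_i$, so the claim gives $c_j(\mu)=O(\epsilon_j)$.

*(b)* Use $J=N_j$ again. If $\mu$ contains a blank, it has fewer than $m$ pairs, and $c_j(\mu)=O(\epsilon_j)$ as in (a). Delete these terms from $\omega_j$ and call the result $\tilde\omega$. Then $\|\tilde\omega-\omega_j\|\lesssim\epsilon_j$.

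It remains to bound the coefficient of $\tilde\omega$ at a monomial $\mu$ without blanks in which some pair has an endpoint $l\notin N_j$. If a component of $\mu$ is a tree inside $N_j$, the claim applies. Otherwise equality holds in (18) for every component meeting $N_j$, because $|\mu|=|N_j|$. The component of $l$ is then a tree, and $l$ is its only vertex outside $N_j$.

Apply the claim in the $(N_j\cup\{l\})$-basis. In that basis the coefficient of $\omega_j$ at $\mu$, and hence that of $\tilde\omega$, is $O(\epsilon_j)$. The profiles touching $N_j$ belong to both bases, so $\tilde\omega$ has the same expansion in both. This proves (b).

*(c)* For each $l\in N_j\setminus D_j$, choose $h(l)\in N_l\setminus N_j$. Let $J$ consist of $N_j$ and these at most $d$ vertices, so that $|J|\le2d+1$. Let $\pi$ be the projection onto $\mathcal Y_j$ along the other vectors of the $J$-basis, extended multiplicatively to the exterior algebra. Put $\omega_l'=\pi\omega_l$ for $l\in D_j$.

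Then $\|\omega_l'\|\lesssim\|\omega_l\|$. For $l$ in the class of $j$, we have $\mathcal Y_l=\mathcal Y_j$ and $\epsilon_l=\epsilon_j$, so (b) gives $\|\omega_l'-\omega_l\|\lesssim\epsilon_j$.

Let $l\in N_j\setminus D_j$. The vertex $h(l)$ is isolated in every monomial made of pairs inside $N_j$. The claim therefore gives $\|\pi\omega_l\|\lesssim\epsilon_j$. For $i\in N_j$, the map $\pi$ fixes $z_{il}$ if $l\in N_j$ and annihilates it otherwise. Hence
$$\rho_i'=\pi\rho_i-\sum_{l\in(N_i\cap N_j)\setminus D_j}z_{il}\wedge\pi\omega_l=O(\epsilon_j).$$
For $i\notin N_j$, the set $N_i\cap D_j$ is empty, so $\rho_i'=0$.

*(d)* Use $J=N_j\cup\{l\}$, $\mu=\{ij:i\in N_j\}$ and $\nu=\mu\cup\{ll\}$. The left side of (17) in row $l$ is the linear functional
$$\psi(\omega_l,\omega_j)=\pm c_l(\mu)\pm c_j(\nu\setminus\{lj\}),$$
where the second term is present only if $l\in N_j$. Thus $|\psi(\alpha_lw,\alpha_jw)|\lesssim\Delta(w)$ for every $w$.

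The vector $w(a_j)$ is, up to sign, the monomial $\mu$. For $w=w(a_j)$ we therefore get $\psi(\alpha_lw,\alpha_jw)=\pm\alpha_l$.

For twins, take
$$w=w(a_j+a_l)=\bigwedge_{i\in N_j}(z_{ij}+z_{il}).$$
The monomial $\mu$ arises only by choosing $z_{ij}$ in every factor, so $\psi(w,0)=\pm1$. By (6), $\psi(w,w)=0$. Hence $\psi(\alpha_lw,\alpha_jw)=\pm(\alpha_l-\alpha_j)$. ∎
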